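\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\allowdisplaybreaks

\begin{document}
\title{Mixing Time Sets the Error Floor of Decentralized Learning under First-Moment Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In decentralized learning with personalization, $N$ agents take $T$ local gradient steps and then average their shared parameters. With a constant learning rate $\eta$, non-i.i.d. data leave an error floor. The analysis of the graph-attention algorithm GATTA by Tian \emph{et al.} bounds this floor through the spectral gap, and states its heterogeneity assumption as a bound $\kappa$ on a first moment. We determine how far such a guarantee can be improved. For symmetric gossip matrices, $L$-smooth non-convex losses and exact gradients, we find the worst-case squared gradient norm after $K$ rounds with its exact leading constant, as $\eta\to0$ and $\eta K\to\infty$. The formula covers first-moment and mean-square heterogeneity, with and without node-specific parameters. Under the first-moment assumption with $T\ge2$, the floor for shared parameters has order $\eta TL\kappa$ times the total-variation mixing time of the lazy gossip chain. This factor is at least of order $\sqrt N$ when node-specific gradients are counted in mean square. At a fixed learning rate, the floor grows as a power of $N$ on some bounded-degree expanders, so the spectral gap alone cannot bound it. Finally, for $T\ge2$ and small $\eta$, no attention rule with convex weights brings the factor below the order of the diameter or of the inverse vertex expansion.
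\end{abstract}

\section{Introduction}
Decentralized learning lets a network of agents train models without a server. The agents usually hold different data, and the differences are often uneven. Among many base stations, for instance, a few may operate in surroundings unlike all the others. A bound on the mean square of the gradient dissimilarity charges heavily for such outliers. A bound on its first moment can be smaller by a factor of order $\sqrt N$. This motivates us to ask what can be guaranteed under the first moment alone.

The question comes from the graph-attention-based training algorithm (GATTA) of Tian \emph{et al.} \cite{Tian}. GATTA averages a shared part of the model with a fixed gossip matrix and applies attention to a node-specific part. Theorem 1 of \cite{Tian} bounds its gradient norm in terms of the spectral gap $1-\rho$, under an assumption (Assumption 5 there) that is stated for the first moment. The proof uses the mean-square version, so we treat both.

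The dependence of decentralized stochastic gradient descent (D-SGD) \cite{Lian} on the network has been studied extensively. Koloskova \emph{et al.} \cite{Kol} proved spectral upper bounds under mean-square heterogeneity, with a lower bound in the strongly convex case. Takezawa \emph{et al.} \cite{Tak} recently sharpened the topology dependence, in particular for homogeneous data. The authors in \cite{Colla} computed worst-case bounds numerically. Closest to our work, Versini \emph{et al.} \cite{Ver} expanded the bias on a given strongly convex problem to first order in $\eta$, using the matrix called $M_0$ below. Sums of total-variation distances appear in the upper bounds of \cite{Duchi}. For partially personalized models with a server, upper bounds are given in \cite{Pil,Chen}. To our knowledge, the worst-case non-convex rate for a given gossip matrix has not been determined, nor has the mixing time been shown to be necessary.

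Another line of work adapts the aggregation weights to the data \cite{Dandi,LeBars}, with upper bounds for doubly stochastic weights. For Markov chains that preserve the uniform law, bottlenecks limit what a choice of weights can gain \cite{OZ,Apers}. Attention weights, however, are only row-stochastic and vary in time. Such weights can mix perfectly in twice the diameter, whatever the bottlenecks \cite[Theorem D]{OZ}. A lower bound for attention therefore needs a separate argument.

This paper makes the following contributions. Gradients are exact unless noise is mentioned.
\begin{itemize}
\item For each symmetric gossip matrix, we show that the worst-case squared gradient norm is asymptotic to $\Delta/(\eta TK)+(\eta TL\kappa\Theta)^2$ as $\eta\to0$ and $\eta K\to\infty$. Here $\Delta$ is the initial gap and $\Theta$ is an explicit network constant. This gives the exact constant of the tuned $K^{-2/3}$ rate, also under the usual mean-square assumption.
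\item Under the first moment, with $T\ge2$ and shared parameters only, $\Theta$ has the order of the mixing time of the lazy chain. For lazy matrices and $\eta TL$ below a constant over that time, we prove upper and lower bounds on the floor with universal constants. The upper bound allows gradient noise.
\item Beyond this range the first-moment floor can be polynomial in $N$, although the spectral gap is constant. We match the exponent up to a constant factor.
\item For $T\ge2$ and small $\eta$, we prove a first-moment lower bound on every graph that holds for all sequences of attention weights at once. It is tight on bounded-degree expanders.
\end{itemize}

Section \ref{pre} gives the model, and Section \ref{con} introduces the network constants and the hard losses. Section \ref{theory} states the results. Section \ref{ex} evaluates them on several topologies, and Section \ref{end} concludes. The proofs are in the Appendix.

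\section{Preliminary}\label{pre}
\subsection{System Model}
The agents $\mathcal V=\{1,\dots,N\}$, $N\ge2$, form a connected undirected graph. Agent $i$ has a loss $f_i(w,v_i)$, where $w$ is shared and $v_i$ is node-specific. We call $v_i$ the \emph{head}; it may be absent. For $x=(w,v_1,\dots,v_N)$ let
\[
F(x)=\frac1N\sum_i f_i(w,v_i),\qquad \|x\|^2=\|w\|^2+\frac1N\sum_i\|v_i\|^2 .
\]
In this inner product, $\nabla F=(\frac1N\sum_i\nabla_wf_i,\nabla_vf_1,\dots,\nabla_vf_N)$. We use two measures of stationarity:
\[
\|\nabla F(x)\|^2=\|\nabla_wF\|^2+\frac1N\sum_i\|\nabla_vf_i\|^2,\qquad
\mathcal S(x)=\Big\|\frac1N\sum_i\nabla f_i(w,v_i)\Big\|^2 .
\]
The first is that of \cite{Pil,Chen}, and the second is that of \cite{Tian}. They coincide without heads.

As in the convergence analysis of \cite{Tian}, each $f_i$ is a fixed function of the agent's own trainable parameters. We do not model its dependence on the neighbors' heads. Our lower bounds without heads apply to GATTA itself, by taking losses that ignore the node-specific layer.

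For a vector or matrix $B$ with rows $B_1,\dots,B_N$, write $|B|_p=(\frac1N\sum_i\|B_i\|^p)^{1/p}$. We call $B$ \emph{centered} if its rows sum to zero. Let $Q=\one\one^\top/N$, and let $\|\cdot\|_1$ be the maximum absolute column sum. The symbols $c$, $C$ and $\asymp$ refer to positive universal constants.

\subsection{Decentralized SGD Method}
All agents start from the same $w^{(0)}$. In round $k$, agent $i$ runs an epoch of $T$ gradient steps on $f_i$ with learning rate $\eta$, from $(w_i^{(k-1)},v_i^{(k-1)})$ to $(w_i^{(k-1/2)},v_i^{(k)})$. It then aggregates:
\begin{equation}\label{agg}
w_i^{(k)}=\sum_j\alpha_{ij}^{(k)}w_j^{(k-1/2)} .
\end{equation}
By \emph{attention weights} we mean any sequence of nonnegative row-stochastic matrices $\alpha^{(k)}$ supported on the edges and the diagonal. Except in Lemma \ref{l3} and Theorem \ref{t4}, $\alpha^{(k)}$ is a fixed matrix $A$, as for the shared part of GATTA.

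We put $H=\eta T$, $\bar w^{(k)}=\frac1N\sum_iw_i^{(k)}$ and $x^{(k)}=(\bar w^{(k)},v_1^{(k)},\dots,v_N^{(k)})$. The \emph{error floor} of a run is $\inf_{k\ge0}\|\nabla F(x^{(k)})\|$.

\section{Network Constants and Worst-Case Losses}\label{con}
\subsection{The Network Constants}
Suppose that the local gradients are the constant rows of a centered matrix $B$. In the steady state, the agents evaluate their $t$-th local gradients at the offsets $-HM_tB$ from the average, where
\[
M_t=\sum_{s\ge1}(A^s-Q)+\frac tT(I-Q),\qquad 0\le t<T .
\]
For $p,q\in\{1,2\}$, define
\begin{equation}\label{theta}
\Theta_{p,q}=\sup\Big\{|\sigma|_q:\ \sigma_i=\frac1T\sum_{t=0}^{T-1}\|(M_tB)_i\|,\ B\text{ centered},\ |B|_p\le1\Big\},
\end{equation}
where $B$ has any number of columns. This constant vanishes only if $A=Q$ and $T=1$, which is plain gradient descent. We also define
\[
Z=\sum_{s\ge0}(A^s-Q),\qquad \tau=\|Z\|_1,\qquad \tmix(A)=\min\{s:\|A^s-Q\|_1\le1/2\}.
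\]
Thus $\tmix$ is the usual total-variation mixing time. We call $A$ \emph{lazy} if $A_{ii}\ge1/2$ for all $i$.

\subsection{Two Families of Losses}
The first family gives the exact constants. For an even, compactly supported, $1$-Lipschitz function $a$, let
\begin{equation}\label{wave}
\psi_a(z,y)=\frac12\int_{\|z\|-y}^{\|z\|+y}a(s)\,ds,\qquad z\in\R^d,\ y\in\R .
\end{equation}
This is d'Alembert's formula for the wave equation. It prescribes the normal derivative on the hyperplane $y=0$ at no cost in the smoothness constant. We use it to turn every agent's offset into a gradient error in the same direction.

The second family is strongly convex. On $\R^2$ let
\begin{equation}\label{rec}
g(z,y)=\frac{z^2+y^2}2-\frac y6\sqrt{z^2+y^2},\qquad f_i(z,y)=\ell\,[\,g(z,y)-b_iz-\vartheta_iy\,],
\end{equation}
with centered $b,\vartheta\in\R^N$. Then $F=\ell g$ is minimized at the origin. A deviation of either sign in $z$ pushes $y$ upward, so averaging cannot cancel its effect. Non-quadratic terms turn gradient noise into bias in a similar way in \cite{Glasgow}.

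\section{Theoretical Results}\label{theory}
We work under the following assumptions.

\begin{assumption}[Spectral Gap]\label{a1}
The matrix $A$ is symmetric, doubly stochastic and supported on the edges and the diagonal, and $\rho=\|A-Q\|_2<1$.
\end{assumption}
\begin{assumption}[Smoothness]\label{a2}
Each $\nabla f_i$ is $L$-Lipschitz, and $F(x^{(0)})-\inf F\le\Delta$.
\end{assumption}
\begin{assumption}[Degree of Non-i.i.d.]\label{a3}
Let $B(x)$ have rows $\nabla_wf_i(w,v_i)-\nabla_wF(x)$. Then $|B(x)|_p\le\kappa$ for all $x$.
\end{assumption}

The case $p=1$ is the first-moment assumption stated in \cite{Tian}, and $p=2$ is the usual mean-square assumption. Three lemmas describe the objects of Section \ref{con}.

\begin{lemma}\label{l1}
Under Assumption \ref{a1}, the following hold.
\begin{enumerate}
\item[(i)] $\tau\ge1/2$ and $\tau\asymp\tmix((I+A)/2)$. If $A$ is lazy, then $\tau\le\sum_{s\ge0}\|A^s-Q\|_1\le3\tmix(A)\le C\tau$.
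\item[(ii)] $\tau/2-1\le\Theta_{1,1}\le\tau+1$. If $T\ge2$, then $\Theta_{1,1}\asymp\tau$.
\item[(iii)] If $T\ge2$, then $\frac19\sqrt{N/2}\le\Theta_{1,2}\le\sqrt{N/2}\,\Theta_{2,2}$.
\item[(iv)] If $A$ is positive semidefinite, then $\Theta_{2,2}=\frac\rho{1-\rho}+\frac{T-1}{2T}$.
\end{enumerate}
\end{lemma}
Part (i) belongs to the classical equivalences between mixing parameters \cite{Aldous,PS}.

\begin{lemma}\label{l2}
The function $\psi_a$ and its gradient are bounded, and $\nabla\psi_a$ is $1$-Lipschitz. If $a$ is constant on $[\|z\|-|y|,\|z\|+|y|]$, then $\nabla\psi_a(z,y)=(0,a(\|z\|))$.
\end{lemma}

\begin{lemma}\label{l3}
The function $g$ is $\frac12$-strongly convex with $\frac32$-Lipschitz gradient, and
\begin{equation}\label{gfacts}
|\partial_zg|\le\tfrac76|z|,\qquad \partial_yg\le y-\tfrac16|z| .
\end{equation}
Let $T\ge2$ and $m\ge0$ be integers. Put $\Lambda=(m+1)T$, $h=\eta\ell$ and $\beta=(1-h)^T$, and suppose $h\Lambda\le1/2$. There are a number $\lambda\in[h\Lambda/216,h\Lambda]$ and a probability vector $(c_0,\dots,c_m)$, the latter depending only on $m$ and $T$, with the following property.

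Run \eqref{agg} on the losses \eqref{rec} with any attention weights. Fix $k\ge1$, a probability vector $\nu$ and $u\in[-1,1]^N$. Let $X_0,\dots,X_{k-1}$ be the Markov chain in which $X_0$ has law $\nu^\top\alpha^{(k)}$ and $X_{t+1}$ is drawn from row $X_t$ of $\alpha^{(k-t-1)}$. Then the $y$-coordinate of $\sum_i\nu_iw_i^{(k)}$ is at least
\begin{equation}\label{key}
\beta^ky^{(0)}+(1-\beta)\Big[\lambda\sum_{t=0}^{k-m-1}\beta^t\Gamma_t+\sum_{t=0}^{k-1}\beta^t\,\E\vartheta_{X_t}\Big],\qquad
\Gamma_t=\sum_{l=0}^mc_l\,\E[u_{X_t}b_{X_{t+l}}].
\end{equation}
\end{lemma}

The lemmas are proved in Appendix A. Let $\mathcal R(\eta,K)$ be the supremum of $\min_{0\le k<K}\|\nabla F(x^{(k)})\|^2$ over all losses and initial points, in any dimension, that satisfy Assumptions \ref{a2} and \ref{a3}.

\begin{theorem}\label{t1}
Fix $A$ satisfying Assumption \ref{a1} and $T\ge1$, with $(A,T)\ne(Q,1)$. Fix $L,\kappa,\Delta>0$ and $p\in\{1,2\}$. Let $q=1$ for the class without heads, and $q=2$ for the class with heads. With exact gradients, as $\eta\to0$ and $\eta K\to\infty$,
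\begin{equation}\label{law}
\mathcal R(\eta,K)=(1+o(1))\Big[\frac\Delta{HK}+(HL\kappa\,\Theta_{p,q})^2\Big].
\end{equation}
With heads and the measure $\mathcal S$, the corresponding supremum lies between
\[
(1-o(1))\Big[\frac\Delta{HK}+(HL\kappa\,\Theta_{p,1})^2\Big]\quad\text{and}\quad(1+o(1))\Big[\sqrt{\frac\Delta{HK}}+HL\kappa\,\Theta_{p,1}\Big]^2 .
\]
\end{theorem}

\begin{corollary}\label{c1}
In the same setting, as $K\to\infty$,
\[
\inf_{0<\eta\le1/L}\mathcal R(\eta,K)=(3+o(1))\Big(\frac{\Delta L\kappa\,\Theta_{p,q}}{2K}\Big)^{2/3}.
\]
\end{corollary}

Both are proved in Appendix B. The $o(1)$ terms depend on the network. The next result, proved in Appendix C, is uniform over networks. In Theorems \ref{t2}--\ref{t4} there are no heads, Assumption \ref{a3} holds with $p=1$, and Assumption \ref{a2} holds with some finite $\Delta$.

\begin{theorem}\label{t2}
Let $A$ satisfy Assumption \ref{a1}, and let $HL\tau\le c$.
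\begin{enumerate}
\item[(a)] If $T\ge2$, there are $L/3$-strongly convex losses on $\R^2$ and an initial point such that, with exact gradients,
\[
\|\nabla F(\bar w^{(k)})\|\ge c\,HL\kappa\tau\qquad\text{for all }k\ge0 .
\]
\item[(b)] Let $A$ be lazy. Suppose that, given the past, the stochastic gradients are unbiased, independent across agents, and of variance at most $\chi^2$. Then, for all admissible losses,
\[
\frac1K\sum_{k<K}\E\|\nabla F(\bar w^{(k)})\|^2\le C\Big[\frac\Delta{HK}+(HL\kappa\tau)^2+\frac{\eta L\chi^2}N+\frac{\eta^2L^2T\chi^2}{1-\rho}\Big].
\]
\end{enumerate}
\end{theorem}

Theorem 1 of \cite{Tian} allows $HL$ of order $1-\rho$, which can far exceed $1/\tau$. The following result, proved in Appendix D, describes the range in between.

\begin{theorem}\label{t3}
Let the gradients be exact and $T\ge1$.
\begin{enumerate}
\item[(a)] For infinitely many $N$ there is a lazy matrix satisfying Assumption \ref{a1}, on a graph of degree at most $4$ and with $1-\rho\ge c$, for which the following holds. For every $\eta\le1/L$, some losses on $\R^2$ and some initial point give an error floor of at least $\frac\kappa9(N^{cHL}-1)$. Here $\Delta$ depends on $N$.
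\item[(b)] If $A$ satisfies Assumption \ref{a1} and $HL\le(1-\rho)/4$, the error floor is at most $C\kappa N^{2HL/(1-\rho)}$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{r1}
Without noise and as $K\to\infty$, the bound of \cite[Theorem 1]{Tian} on the squared floor has order
\[
\frac{HL\kappa^2}N+\Big(\frac{HL\kappa\rho}{1-\rho}\Big)^2 .
\]
By Theorem \ref{t1}, no term linear in $H$ is needed. By Theorem \ref{t3}(a), the bound fails by a power of $N$ under the first-moment assumption as stated. Under the mean-square assumption, with $A$ positive semidefinite and the measure $\|\nabla F\|^2$ with heads, Lemma \ref{l1}(iv) shows that the sharp factor is $\frac\rho{1-\rho}+\frac{T-1}{2T}$. The second summand is the local drift, and it does not decrease with $N$.
\end{remark}

Finally, one may hope to lower the floor by applying attention to the shared part too. Let $\mathrm{diam}$ be the diameter of the graph. Let $\phi=\min_{0<|S|\le N/2}|\partial S|/|S|$ be its vertex expansion, where $\partial S$ consists of the vertices outside $S$ with a neighbor in $S$.

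\begin{theorem}\label{t4}
For every connected graph and $T\ge2$ there is $h_0>0$ with the following property. If $\eta L\le h_0$, there are $L/3$-strongly convex losses on $\R^2$ and an initial point such that, with exact gradients and for every sequence of attention weights,
\[
\|\nabla F(w)\|\ge c\,HL\kappa\max\{\mathrm{diam},1/\phi\}
\]
at every point $w$ in the convex hull of $\{w_i^{(k)}:i\in\mathcal V,\ k\ge0\}$.
\end{theorem}

The proof is in Appendix E. The losses are chosen before the weights, so the attention rule may know all of them and plan the whole run.

\section{Evaluation on Different Network Topologies}\label{ex}
Table \ref{tab} combines our results with standard estimates for the lazy simple random walk \cite{LP}.

\begin{table}[h]
\centering
\caption{Orders of the error floor divided by $HL\kappa$, for $T\ge2$ and small $\eta$}\label{tab}
\begin{tabular}{lccc}
\toprule
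Network & Mean square, heads ($\Theta_{2,2}$) & First moment, no heads ($\Theta_{1,1}$) & Lower bound for any attention\\
\midrule
Complete graph & $1$ & $1$ & $1$\\
Bounded-degree regular expander & $1$ & $\log N$ & $\log N$\\
Hypercube & $\log N$ & $\log N\log\log N$ & $\log N$\\
Ring & $N^2$ & $N^2$ & $N$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{The gain from attention.} On expanders the last two columns agree, so learned weights improve the worst case by at most a constant factor. Every graph carries a lazy symmetric matrix with $\tmix\le C\phi^{-2}\log^2N$ \cite{OZ}. Hence, by Theorems \ref{t2} and \ref{t4}, attention can at best replace the network factor of the best fixed matrix by its square root, up to a factor $\log N$.

\textbf{The cost of personalization.} On the same expanders, Lemma \ref{l1} gives $\Theta_{1,2}\asymp\sqrt N$. Heads thus raise the first-moment factor from $\log N$ to $\sqrt N$, a loss that the averaged measure $\mathcal S$ does not detect.

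A separation also occurs under mean-square heterogeneity. Let $\omega$ be the unit vector along $e_1-\one/N$. The matrix $A=Q+\rho\,\omega\omega^\top$ describes one weakly attached agent, and $M_0=\frac\rho{1-\rho}\omega\omega^\top$. Since $\sum_i|\omega_i|\le2$, we get $\Theta_{2,1}\le1+\frac{2\rho}{(1-\rho)\sqrt N}$, whereas $\Theta_{2,2}\ge\frac\rho{1-\rho}$. Without heads, the spectral gap can therefore overstate the floor by a factor of order $\sqrt N$.

\section{Conclusion}\label{end}
We determined the worst-case performance of decentralized gradient descent with local steps and personalization, in the limit of small constant learning rates. Under first-moment heterogeneity, the floor of the shared parameters is governed by the mixing time, and on bounded-degree expanders no attention rule improves its order. The exact constants are for noiseless gradients, and we do not claim that Theorem \ref{t4} is tight on every graph. The lower bounds concern the recursion \eqref{agg}. Methods with extra state, such as gradient tracking \cite{Xin}, are not subject to them.

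\section*{Appendix}
\subsection*{A. Proof of the Lemmas}
\begin{proof}[Proof of Lemma \ref{l1}]
(i) The nonzero eigenvalues of $Z$ are $1/(1-\lambda_j(A))\ge1/2$, so $\tau\ge1/2$. The sequence $\|A^s-Q\|_1$ is nonincreasing, submultiplicative and at most $2$. Its sum is thus at most $(2+\frac12+\frac14+\cdots)\tmix(A)=3\tmix(A)$.

For a lazy irreducible symmetric chain, \cite[Theorem 1.1]{PS} gives $\tmix\le C\max\{\E_iT_S:i\in\mathcal V,\ |S|\ge N/4\}$, where $T_S$ is the hitting time of $S$. Let $\varphi=Z\one_S$. Then $\max_i|\varphi_i|\le\tau$, and $(A-I)\varphi=|S|/N$ outside $S$. Optional stopping gives $\frac{|S|}N\E_iT_S\le2\tau$. This proves the claims for lazy $A$. Replacing a general $A$ by $(I+A)/2$ doubles $Z$, which gives the remaining claim.

(ii) For centered $B$ we have $M_tB=ZB-(1-t/T)B$ and $|ZB|_1\le\tau|B|_1$. For a suitable $j$, the vector $b=Ne_j-\one$ has $|Zb|_1=\tau$ and $|b|_1\le2$. This proves the two inequalities. If $T\ge2$, put $n=\lfloor T/2\rfloor\ge T/3$ and pair $t$ with $t+n$ for $t<n$. Since $M_{t+n}B-M_tB=(n/T)B$, the vector $\sigma$ in \eqref{theta} satisfies
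\begin{equation}\label{ninth}
\sigma_i\ge(n/T)^2\|B_i\|\ge\|B_i\|/9 .
\end{equation}
So $\Theta_{1,1}\ge1/9$, and $\Theta_{1,1}\asymp\tau$ follows.

(iii) A centered $B$ has $\max_i\|B_i\|\le N|B|_1/2$. Hence $|B|_2\le\sqrt{N/2}\,|B|_1$, with equality for $B=e_1-e_2$. Together with \eqref{ninth}, this gives both bounds.

(iv) Minkowski's inequality gives $\Theta_{2,2}\le\frac1T\sum_t\|M_t\|_2=\frac1T\sum_t(\frac\rho{1-\rho}+\frac tT)$. A centered eigenvector of $A$ with eigenvalue $\rho$ attains this value.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l2}]
With $r=\|z\|$ we have $|\psi_a|\le\frac12\int|a|$ and
\[
\partial_y\psi_a=\tfrac12[a(r+y)+a(r-y)],\qquad \partial_r\psi_a=\tfrac12[a(r+y)-a(r-y)] .
\]
These give the boundedness and the last claim. Since $a$ is even, $|\partial_r\psi_a|=\frac12|a(y+r)-a(y-r)|\le r$. In particular, the gradient is continuous at $z=0$. If $a$ is smooth and $z\ne0$, the Hessian has eigenvalues $a'(r+y)$ and $-a'(r-y)$ in the $(r,y)$-plane, and $\partial_r\psi_a/r$ in the other directions. All lie in $[-1,1]$. The general case follows by mollifying $a$ with an even kernel.
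\end{proof}

\begin{proof}[Proof of Lemma \ref{l3}]
Write $w=(z,y)$ and $\hat w=w/\|w\|$. The gradient of $y\|w\|$ is $\|w\|e_y+y\hat w$, which is continuous at $0$ and gives \eqref{gfacts}. Its Hessian is $e_y\hat w^\top+\hat we_y^\top+\hat w_y(I-\hat w\hat w^\top)$, of norm at most $3$. This gives the curvature bounds.

\emph{Tracing the output backward.} Follow the epoch of agent $X_t$ in round $k-t$, for $t=0,\dots,k-1$. Number these gradient steps $r=0,\dots,kT-1$ from the last to the first. Step $r$ is taken by $J_r=X_{\lfloor r/T\rfloor}$, from $(z_r,y_r)$ to $(z_r^+,y_r^+)$. By \eqref{agg}, the output is $\E(z_0^+,y_0^+)$, and for $r<kT-1$,
\begin{equation}\label{mart}
(z_r,y_r)=\E[(z_{r+1}^+,y_{r+1}^+)\mid J_0,\dots,J_r].
\end{equation}
By \eqref{gfacts},
\[
|z_r^+-z_r-hb_{J_r}|\le\tfrac76h|z_r|,\qquad y_r^+\ge(1-h)y_r+\tfrac h6|z_r|+h\vartheta_{J_r}.
\]
Let $\zeta_r=\E|z_r|$. Iterating the second inequality bounds the output's $y$-coordinate below by
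\begin{equation}\label{yrec}
\beta^ky^{(0)}+\frac h6\sum_r(1-h)^r\zeta_r+(1-\beta)\sum_{t<k}\beta^t\,\E\vartheta_{X_t}.
\end{equation}

\emph{Bounding the deviation.} Let $n=\lfloor\Lambda/2\rfloor\ge\Lambda/3$. Let $c_l$ be the fraction of pairs $(a,s)\in\{0,\dots,n-1\}\times\{1,\dots,n\}$ with $\lfloor(a+s)/T\rfloor=l$. For $0\le t<k-m$, put $I_t=\{tT,\dots,tT+\Lambda-1\}$. For $r=tT+a$ with $0\le a<n$, multiply the $z$-recursion by $u_{X_t}$ and apply \eqref{mart} $n$ times:
\[
h\sum_{s=1}^n\E[u_{X_t}b_{J_{r+s}}]\le\zeta_r+\zeta_{r+n}+\frac76h\sum_{s=1}^n\zeta_{r+s}.
\]
Summing over $a$ gives $hn^2\Gamma_t\le(1+\frac76hn)\sum_{r\in I_t}\zeta_r\le2\sum_{r\in I_t}\zeta_r$.

Each $r$ lies in at most $m+1$ of the sets $I_t$. On $I_t$ we have $(1-h)^r\ge\beta^t/2$, and also $hT\ge1-\beta$. Therefore
\[
\frac h6\sum_r(1-h)^r\zeta_r\ge\frac{1-\beta}{12\Lambda}\sum_{t<k-m}\beta^t\sum_{r\in I_t}\zeta_r\ge(1-\beta)\frac{hn^2}{24\Lambda}\sum_{t<k-m}\beta^t\Gamma_t .
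\]
Substituting into \eqref{yrec} proves \eqref{key} with $\lambda=hn^2/(24\Lambda)$.
\end{proof}

\subsection*{B. Proof of Theorem \ref{t1} and Corollary \ref{c1}}
Write $\varepsilon_q=HL\kappa\Theta_{p,q}$.

\begin{proof}[Proof of the upper bounds]
Here $O(\cdot)$ hides constants that depend only on $A,T,L,\kappa,\Delta$, and $H$ is small in terms of these. The map $B(\cdot)$ is bounded by $\sqrt N\kappa$ and is $L$-Lipschitz in the norm $|\cdot|_2$. We compare the run with gradient descent on a modified loss, in the spirit of \cite{Yuan,Barrett}.

\emph{Step 1: the modified loss.} Put $D_t(x)=-HM_tB(x)$, which is centered and of size $O(H)$. Obtain $\hat g(x)$ from $\nabla F(x)$ by replacing each $\nabla f_i(w,v_i)$ with $\frac1T\sum_t\nabla f_i(w+D_{t,i}(x),v_i)$. The $i$-th gradient changes by at most $\frac LT\sum_t\|D_{t,i}\|$. So \eqref{theta} gives
\begin{equation}\label{bias}
\|\hat g(x)-\nabla F(x)\|\le\varepsilon_q,\qquad \sqrt{\mathcal S(x)}\le\|\hat g(x)\|+\varepsilon_1 .
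\end{equation}
Let $\bar M=\frac1T\sum_tM_t$ and $\langle B,B'\rangle=\frac1N\sum_i\langle B_i,B_i'\rangle$, and define
\[
\hat F(x)=\frac1{NT}\sum_{i,t}f_i(w+D_{t,i}(x),v_i)+\frac H2\langle B(x),\bar MB(x)\rangle .
\]
Since $D_t$ is centered, the linear term in the expansion of the first sum around $(w,v_i)$ is $\frac1T\sum_t\langle B,D_t\rangle$. Hence $\hat F=F+O(H)$ everywhere.

Now let $d=\|x'-x\|$, $B=B(x)$ and $B'=B(x')$. The matrix $D_t(x')-D_t(x)$ is centered and of size $O(Hd)$. The centered shared gradients at the shifted points equal $B+O(H)$. So the first sum in $\hat F$ changes by
\[
\langle\hat g(x),x'-x\rangle-H\langle B,\bar M(B'-B)\rangle+O(H^2d+d^2).
\]
As $\bar M$ is symmetric, the second term changes by $H\langle B,\bar M(B'-B)\rangle+O(Hd^2)$. Adding the two,
\begin{equation}\label{cons}
\hat F(x')-\hat F(x)=\langle\hat g(x),x'-x\rangle+O(H^2d+d^2).
\end{equation}

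\emph{Step 2: the run follows $\hat g$.} Let $Y^{(k)}$ have rows $w_i^{(k)}-\bar w^{(k)}$, and put
\[
r_k=|Y^{(k)}-D_0(x^{(k)})|_2,\qquad \gamma_k=\|\nabla F(x^{(k)})\|,\qquad \delta_k=r_k+H+H\gamma_k .
\]
Then $r_0=O(H)$ and $\|\nabla f_i(\bar w^{(k)},v_i^{(k)})\|=O(1+\gamma_k)$. By induction over the $T$ steps of the next epoch, agent $i$ stays within $O(\delta_k)$ of $(\bar w^{(k)},v_i^{(k)})$. All its gradients in that epoch therefore equal $\nabla f_i(\bar w^{(k)},v_i^{(k)})+O(\delta_k)$. Consequently,
\[
\|x^{(k+1)}-x^{(k)}\|=O(H\gamma_k+H\delta_k),\qquad Y^{(k+1)}=A\big(Y^{(k)}-HB(x^{(k)})\big)+O(H\delta_k).
\]
Using the identity $D_0=A(D_0-HB)$, we obtain
\begin{equation}\label{rk}
r_{k+1}\le\rho r_k+O(H\delta_k)\le\tfrac{1+\rho}2r_k+O(H^2+H^2\gamma_k).
\end{equation}
The same gradient estimate shows that the $t$-th query point of agent $i$ is
\[
\big(\bar w^{(k)}+D_{t,i}(x^{(k)}),\,v_i^{(k)}\big)+O(r_k+H\gamma_k+H^2).
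\]
Thus $x^{(k+1)}=x^{(k)}-H(\hat g_k+\xi_k)$, where $\hat g_k=\hat g(x^{(k)})$ and $\|\xi_k\|=O(r_k+H\gamma_k+H^2)$.

Let $U=1+H^2K+\sum_k\gamma_k^2$, with all sums over $0\le k<K$. By \eqref{rk} and \eqref{bias},
\[
\sum_k\|\xi_k\|^2=O(H^2U),\qquad \sum_k\|\hat g_k\|^2=O(U),\qquad \sum_k\|x^{(k+1)}-x^{(k)}\|^2=O(H^2U).
\]

\emph{Step 3: two energy identities.} Sum \eqref{cons} along the run, and likewise the first-order expansion of $F$. The Cauchy--Schwarz inequality, $H\sqrt K\le\sqrt U$ and $\hat F=F+O(H)$ give
\begin{align}
\frac{F(x^{(0)})-F(x^{(K)})}H&=\sum_k\|\hat g_k\|^2+O(1+HU),\label{en1}\\
\frac{F(x^{(0)})-F(x^{(K)})}H&=\sum_k\langle\nabla F(x^{(k)}),\hat g_k\rangle+O(HU).\label{en2}
\end{align}
Subtract \eqref{en1} from twice \eqref{en2}, and use $\|\nabla F\|^2=2\langle\nabla F,\hat g\rangle-\|\hat g\|^2+\|\nabla F-\hat g\|^2$. This yields $\sum_k\gamma_k^2\le\Delta/H+K\varepsilon_q^2+O(1+HU)$, that is,
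\[
(1-O(H))\,\frac1K\sum_k\gamma_k^2\le\frac\Delta{HK}+\varepsilon_q^2+O\Big(\frac1K+H^3\Big).
\]
Since $\Theta_{p,q}>0$, this is the upper bound in \eqref{law}. It also shows $U=O(1/H+H^2K)$. Then \eqref{en1} gives $\min_k\|\hat g_k\|^2\le\Delta/(HK)+O(1/K+H^3)$, and \eqref{bias} gives the upper bound for $\mathcal S$.
\end{proof}

\begin{proof}[Proof of the lower bounds]
Fix a centered matrix $b$ with $|b|_p<\kappa$, and fix $\delta>0$. Constants in $O(\cdot)$ may now depend on $b$ and $\delta$. Put $r_{i,t}=\|(M_tb)_i\|$ and $\sigma_i=\frac1T\sum_tr_{i,t}$.

\emph{Step 1: the losses.} For $s\ge0$, let $\varphi(s)$ be the length of $[0,s]\setminus\bigcup_{i,t}[r_{i,t}-\delta,r_{i,t}+\delta]$. Put $\sigma_i'=\frac1T\sum_t\varphi(r_{i,t})$, so that $\sigma_i'\ge\max\{0,\sigma_i-2NT\delta\}$. Let $a_i$ be even, compactly supported and $1$-Lipschitz, with $a_i(s)=\sigma_i'-\varphi(|s|)$ for $|s|\le\max_{j,t}r_{j,t}+\delta$. Then
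\begin{equation}\label{plat}
a_i(0)=\sigma_i',\qquad \sum_ta_i(r_{i,t})=0,\qquad a_i\text{ is constant on each }[r_{i,t}-\delta,r_{i,t}+\delta].
\end{equation}
Define
\[
f_i(z,y)=\langle b_i,z\rangle+LH^2\psi_{a_i}(z/H,y/H).
\]
The variable $z$ is shared. The scalar $y$ is shared if $q=1$ and is the head if $q=2$. By Lemma \ref{l2}, $\nabla f_i$ is $L$-Lipschitz, $\sup|F|=O(H^2)$, and $|B(x)|_p\le|b|_p+O(H)\le\kappa$ for small $\eta$. Start at the origin.

\emph{Step 2: the trajectory.} Measure $z$ and $y$ in units of $H$. A local step becomes
\[
(z,y)\mapsto(z,y)-(b_i/T,0)-\eta L\,\nabla\psi_{a_i}(z,y).
\]
Write the position of agent $i$ after a round as $(-(M_0b)_i+\zeta_i,\,y_i)$. Without the last term of the step, after $k$ rounds we would have $\zeta=A^kM_0b$ and $y=0$. Choose $k_0$, independently of $\eta$, so that all rows of $A^{k_0}M_0b$ have norm at most $\delta/4$. The last term is uniformly $O(\eta)$, so it perturbs the first $k_0$ rounds by $O(\eta)$. For small $\eta$, after round $k_0$ we thus have
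\begin{equation}\label{inv}
\max_i\|\zeta_i\|\le\delta/2,\qquad \frac1N\sum_i\zeta_i=O(\eta),\qquad \max_i|y_i|=O(\eta).
\end{equation}
The last two estimates also hold in all earlier rounds.

Consider an epoch that starts from \eqref{inv}. By induction on $t$, its $t$-th query point is $(-(M_tb)_i+\zeta_i,\,y_i+O(\eta))$. At that point $\nabla\psi_{a_i}=(0,a_i(r_{i,t}))$ exactly, by Lemma \ref{l2} and \eqref{plat}. These values sum to zero, so the epoch returns $y_i$ to its starting value. Aggregation then replaces $\zeta$ by $A\zeta$, and replaces $y$ by $Ay$ if $y$ is shared. Hence \eqref{inv} persists forever, with the same constants.

In the original units, the gradient of $f_i$ at $(\bar w^{(k)},v_i^{(k)})$ is therefore $(b_i,LH\sigma_i')+O(\eta^2)$. It follows that
\[
\|\nabla F(x^{(k)})\|\ge LH(|\sigma'|_q-O(\eta))\qquad\text{for every }k\ge0 .
\]

\emph{Step 3: using the initial gap.} Add a shared coordinate $s$. To every loss add the same function of $s$, with derivative $\min\{\max\{Ls,0\},\omega\}$, and start at $s=\omega(HK+1/L)$. The derivative equals $\omega$ throughout the first $K$ rounds. The initial gap grows by at most $\omega^2(HK+1/L)$, while smoothness and heterogeneity are unaffected. We may thus take $\omega^2=(\Delta-O(H^2))/(HK+1/L)$, and
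\[
\mathcal R(\eta,K)\ge\frac{\Delta-O(H^2)}{HK+1/L}+L^2H^2\big(|\sigma'|_q^2-O(\eta)\big).
\]
By the choice of $b$ and $\delta$, $|\sigma'|_q$ can be made arbitrarily close to $\kappa\Theta_{p,q}$. This proves \eqref{law}. The instance for $q=1$ also gives the lower bound for $\mathcal S$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
The bracket in \eqref{law} is minimized at $H^3=\Delta/(2KL^2\kappa^2\Theta_{p,q}^2)$, where it takes the stated value. It remains to check that $\mathcal R(\eta_K,K)\to0$ forces $\eta_KK\to\infty$ and $\eta_K\to0$. The first follows from Step 3 alone, which gives $\mathcal R\ge\Delta/(HK+1/L)$. For the second, take the losses of Step 1 for a small rate $\eta_0$, with a positive floor. Multiplied by $\eta_0/\eta$, they are admissible and give the same iterates at any rate $\eta\in[\eta_0,1/L]$. So $\mathcal R$ is bounded away from zero on that interval, uniformly in $K$.
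\end{proof}

\subsection*{C. Proof of Theorem \ref{t2}}
\begin{proof}
(a) Apply Lemma \ref{l3} with $\ell=2L/3$, $\vartheta=0$ and $m=\lceil\tau/4\rceil-1$. Since $m+1\le2\tau$, the condition $HL\tau\le1/3$ ensures $h\Lambda\le1/2$. Let $P=\sum_lc_lA^l$. We have $Z=(I-P)Z+(P-Q)Z$ and $(I-P)Z=\sum_lc_l\sum_{s<l}(A^s-Q)$. Hence
\[
\tau\le2m+\|P-Q\|_1\,\tau .
\]
As $2m<\tau/2$, some column $j$ of $P-Q$ has absolute sum above $1/2$.

Take $b=\frac\kappa{2\ell}(Ne_j-\one)$ and $u=\operatorname{sign}(Pb)$. Assumption \ref{a3} holds because $\ell|b|_1\le\kappa$. For uniform $\nu$, the chain $(X_t)$ is stationary with transition matrix $A$. Therefore $\Gamma_t=|Pb|_1\ge\Gamma:=\kappa/(4\ell)$. Start at $(0,2\lambda\Gamma)$. Since $\beta^m\ge1/2$, \eqref{key} gives
\begin{equation}\label{fin}
\bar y^{(k)}\ge2\lambda\Gamma\beta^k+\lambda\Gamma\big(1-\beta^{\max\{k-m,0\}}\big)\ge\lambda\Gamma .
\end{equation}
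By strong convexity, $\|\nabla F(\bar w^{(k)})\|\ge\frac\ell2\bar y^{(k)}\ge\lambda\kappa/8\ge cHL\kappa\tau$.

(b) For later use, let Assumption \ref{a3} hold with any $p\in[1,2]$. Let $\Sigma\ge1$ be the sum over $s\ge0$ of the operator norms of $A^s-Q$ with respect to $|\cdot|_p$, and suppose $HL\Sigma\le1/2$.

Index single gradient steps by $n$. Let $\bar w_n$ be the average of the agents' iterates, let $Y_n$ be the matrix of their deviations from it, and put $d_n=(\E|Y_n|_p^2)^{1/2}$. Then
\[
Y_n=-\eta\sum_{j<n}(A^{s(j,n)}-Q)\big(B(\bar w_j)+E_j+\Xi_j\big).
\]
Here $|E_j|_p\le L|Y_j|_p$, $\Xi_j$ is the noise, and $s(j,n)$ counts the aggregations between steps $j$ and $n$. Each value of $s$ occurs at most $T$ times. The noise terms are orthogonal in $L^2$, and $|\cdot|_p\le|\cdot|_2$. Therefore
\[
d_n\le H\Sigma\big(\kappa+L\max_{j<n}d_j\big)+\eta\chi\sqrt{T/(1-\rho)} .
\]
By induction, $d_n\le d:=2H\Sigma\kappa+2\eta\chi\sqrt{T/(1-\rho)}$.

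The average takes a stochastic gradient step on $F$ with bias at most $L|Y_n|_1$ and variance at most $\chi^2/N$. Put $G_n^2=\E\|\nabla F(\bar w_n)\|^2$. Smoothness and $\eta L\le1$ give
\[
\E F(\bar w_{n+1})\le\E F(\bar w_n)-\frac\eta2G_n^2+\frac\eta2L^2d^2+\frac{\eta^2L\chi^2}{2N}.
\]
So the mean of $G_n^2$ over $n<KT$ is at most $2\Delta/(HK)+L^2d^2+\eta L\chi^2/N$.

To pass to the ends of rounds, note that for $0\le t<T$,
\[
G_{kT}\le G_{kT+t}+L\Big(\eta\sum_{s<T}G_{kT+s}+HLd+\eta\chi\sqrt{T/N}\Big).
\]
Averaging over $t$ and using $HL\le1$ gives $G_{kT}\le\frac2T\sum_{s<T}G_{kT+s}+Ld+\chi\sqrt{\eta L/N}$. Hence
\begin{equation}\label{gen}
\frac1K\sum_{k<K}G_{kT}^2\le C\Big[\frac\Delta{HK}+L^2d^2+\frac{\eta L\chi^2}N\Big].
\end{equation}
For $p=1$ and lazy $A$, Lemma \ref{l1}(i) gives $\Sigma\le C\tau$, which proves (b).
\end{proof}

\subsection*{D. Proof of Theorem \ref{t3}}
\begin{proof}
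(a) \emph{The network.} Let $A_0$ be the lazy simple random walk on a $3$-regular expander with $N_0=N/2\ge8$ vertices. Its second eigenvalue $\rho_0$ is bounded away from $1$ \cite{HLW}. Fix a vertex $o$, and let $S$ be the ball around $o$ of radius $n=\lfloor\log_4(N_0/2)\rfloor$, so that $|S|\le N_0/2$. Take two copies of the graph and join each vertex outside $S$ to its twin. Let $J$ average these pairs and fix the other vertices. Put $A=\frac12(A_0\oplus A_0)+\frac12J$, which is lazy.

On vectors that are even under the exchange of the copies, $A$ acts as $(A_0+I)/2$. On odd vectors it acts as the nonnegative matrix $A_-=(A_0+\Pi)/2$, where $\Pi$ is the coordinate projection onto $S$. Let $Q_0$ be the averaging matrix of one copy. Then
\[
0\preceq A_-\preceq\rho_0I+(1-\rho_0)\frac{Q_0+\Pi}2,\qquad \|Q_0+\Pi\|_2=1+\sqrt{|S|/N_0}\le1+2^{-1/2}.
\]
Hence $1-\rho\ge(1-\rho_0)/7$.

\emph{The losses.} Let $\ell=L/3$ and $h=\eta\ell\le1/3$. Let $\Omega$ be an even function with $\Omega'(z)=\min\{z,R\}$ for $z\ge0$, where $R$ is chosen below. Define
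\[
f_i(z,y)=\ell\,[\,g(z,y)-3\Omega(z)-b_iz\,].
\]
Here $b=N\kappa/(2\ell)$ at $o$ in the first copy, $b=-N\kappa/(2\ell)$ at its twin, and $b=0$ elsewhere. The gradients are $L$-Lipschitz, $F$ is bounded below, and $|B(x)|_1=\kappa$. Start with $z=0$. By symmetry, the vector of $z$-coordinates stays odd and that of $y$-coordinates stays even.

\emph{Growth of the deviation.} In the first copy, \eqref{gfacts} shows that a step from $z\ge0$ satisfies
\[
z^+\ge(1-\tfrac76h)z+3h\min\{z,R\}+hb_i .
\]
The right side is nonnegative and increasing in $z$, and it is at least $(1+h)z+hb_i$ for $z\le R$. In particular, $z\ge0$ in the first copy at all times.

Consider the linear system with local step $z\mapsto(1+h)z+hb_i$ and aggregation matrix $A_-$, run from zero for $n+1$ rounds. Choose $R$ above all its values. The true system then dominates this linear system, started at any round. During its first $n$ aggregations the linear system is supported in $S$, where the columns of $A_-$ sum to one. So its total mass after $n$ rounds, and throughout the next epoch, is at least $\frac{N\kappa}{2\ell}((1+h)^{nT}-1)$. Consequently, at every step after round $n$,
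\[
\frac1N\sum_i|z_i|\ge\zeta:=\frac\kappa\ell\big((1+h)^{nT}-1\big).
\]

By \eqref{gfacts}, each step satisfies $\bar y^+\ge(1-h)\bar y+\frac h{6N}\sum_i|z_i|$. With $y^{(0)}=(1-h)^{-nT}\zeta/6$, we get $\bar y\ge\zeta/6$ at all times. Since $\bar z=0$,
\[
\|\nabla F(\bar w^{(k)})\|\ge\partial_yF(0,\bar y^{(k)})=\tfrac23\ell\,\bar y^{(k)}\ge\frac\kappa9\big((1+h)^{nT}-1\big).
\]
Finally, $(1+h)^{nT}\ge e^{nHL/6}\ge N^{cHL}$.

(b) Put $\delta=2HL/(1-\rho)\le1/2$ and $1/p=1-\delta$. The operator norm of $A^s-Q$ is at most $2$ for $|\cdot|_1$ and at most $\rho^s$ for $|\cdot|_2$. By the Riesz--Thorin theorem for Hilbert-valued functions, it is at most $2\rho^{2\delta s}$ for $|\cdot|_p$. So
\[
\Sigma\le\frac2{1-\rho^{2\delta}}\le\frac1{\delta(1-\rho)}=\frac1{2HL}.
\]
Moreover, $|B|_p\le N^\delta|B|_1\le N^\delta\kappa$. Apply \eqref{gen} with $\chi=0$ and with $N^\delta\kappa$ in place of $\kappa$. Then $Ld\le N^\delta\kappa$, and letting $K\to\infty$ proves the claim.
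\end{proof}

\subsection*{E. Proof of Theorem \ref{t4}}
\begin{proof}
A \emph{walk} is a sequence of vertices in which consecutive ones are equal or adjacent. Call a random walk $(X_0,\dots,X_m)$, not necessarily Markov, \emph{balanced} if each $X_l$ is uniform. Let $\ell=2L/3$ and $\Gamma=\kappa/(4\ell)$.

\emph{Step 1: balanced walks.} We find $m$ with $m+1\ge\frac14\max\{\mathrm{diam},1/\phi\}$, a centered $b$ with $|b|_1=2\Gamma$, and $u\in[-1,1]^N$, such that every balanced walk satisfies
\begin{equation}\label{cert}
\E[u_{X_0}b_{X_l}]\ge\Gamma\qquad(0\le l\le m).
\end{equation}

For the diameter, take $i,j$ at distance $\mathrm{diam}$, and let $m=\lceil\mathrm{diam}/2\rceil-1$ and $b=N\Gamma(e_i-e_j)$. Let $u=1$ within distance $m$ of $i$, and $u=-1$ elsewhere. Since $2m<\mathrm{diam}$, every walk has $u_{X_0}b_{X_l}=|b_{X_l}|$. This gives \eqref{cert}.

For the expansion, take $S$ attaining $\phi$, and let $m+1=\max\{1,\lfloor1/(2\phi)\rfloor\}$. Put
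\[
b=N\Gamma\Big(\frac{\one_S}{|S|}-\frac{\one_{\mathcal V\setminus S}}{N-|S|}\Big),\qquad u=\operatorname{sign}b .
\]
The case $m=0$ is immediate. Otherwise, $u_{X_0}b_{X_l}=|b_{X_l}|$ unless the walk visits $\partial S$, which has probability at most $(m+1)|\partial S|/N$. As $\max_i|b_i|=N\Gamma/|S|$, the expectation is at least $2\Gamma-2\Gamma(m+1)\phi\ge\Gamma$. We use whichever construction has the larger $m$.

\emph{Step 2: pricing the imbalance.} The chain of Lemma \ref{l3} need not be balanced, so we choose $\vartheta$ to charge it for any imbalance. Minimizing $\sum_lc_l\E[u_{X_0}b_{X_l}]$ over the laws of balanced walks is a feasible finite linear program. By \eqref{cert}, its value is at least $\Gamma$. By duality, there are centered vectors $\theta^0,\dots,\theta^m$, independent of $\eta$, such that every walk $(i_0,\dots,i_m)$ satisfies
\begin{equation}\label{dual}
\sum_lc_l\,u_{i_0}b_{i_l}\ge\Gamma+\sum_{s=0}^m\theta^s_{i_s}.
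\end{equation}
They can be taken proportional to $\Gamma$, with factors that depend only on the graph and $T$.

Use the losses \eqref{rec} with $\vartheta=-\lambda\sum_s\theta^s$, and start at $(0,2\lambda\Gamma)$. For small $\eta L$ we have $h\Lambda\le1/2$ and $|\vartheta|_1\le2\Gamma$. Then Assumption \ref{a3} holds, since $\ell(|b|_1+|\vartheta|_1)\le\kappa$.

\emph{Step 3: cancellation.} For any attention weights, the chain of Lemma \ref{l3} is a walk. Apply \eqref{dual} to each $\Gamma_t$ in \eqref{key}. As in \eqref{fin}, the terms with $y^{(0)}$ and $\Gamma$ sum to at least $\lambda\Gamma$. The remaining terms are
\[
\lambda(1-\beta)\sum_{s=0}^m\E\Big[\sum_{t=0}^{k-m-1}\beta^t\theta^s_{X_{t+s}}-\sum_{t=0}^{k-1}\beta^t\theta^s_{X_t}\Big].
\]
Fix $s$ and compare the coefficients of $\theta^s_{X_t}$. At most $m$ indices $t$ occur only in the second sum. On the others, the differences add up to at most $\sum_{t\ge s}(\beta^{t-s}-\beta^t)\le m$. So the remaining terms have absolute value at most $2m\lambda hT\sum_s\max_i|\theta_i^s|$. This is at most $\lambda\Gamma/2$ once $\eta L\le h_0$, for some $h_0$ that depends only on the graph and $T$.

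All iterates of all agents therefore lie in the half-plane $y\ge\lambda\Gamma/2$, and so does their convex hull. There, strong convexity gives $\|\nabla F\|\ge\frac\ell2y\ge\lambda\kappa/16\ge cHL\kappa(m+1)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Tian} Z. Tian, Z. Zhang, Z. Yang, R. Jin, and H. Dai, ``Distributed learning over networks with graph-attention-based personalization,'' arXiv preprint, May 2023.
\bibitem{Lian} X. Lian, C. Zhang, H. Zhang, C.-J. Hsieh, W. Zhang, and J. Liu, ``Can decentralized algorithms outperform centralized algorithms? A case study for decentralized parallel stochastic gradient descent,'' in \emph{NeurIPS}, 2017.
\bibitem{Kol} A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, ``A unified theory of decentralized SGD with changing topology and local updates,'' in \emph{ICML}, 2020.
\bibitem{Tak} Y. Takezawa, A. Koloskova, and S. U. Stich, ``Improved convergence analysis of topology dependence in decentralized SGD,'' arXiv:2606.09154, 2026.
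\bibitem{Colla} S. Colla and J. M. Hendrickx, ``Automatic performance estimation for decentralized optimization,'' \emph{IEEE Trans. Autom. Control}, 2023.
\bibitem{Ver} L. Versini, P. Mangold, and A. Dieuleveut, ``Tight analysis of decentralized SGD: A Markov chain perspective,'' arXiv:2601.07021, 2026.
\bibitem{Duchi} J. C. Duchi, A. Agarwal, and M. J. Wainwright, ``Dual averaging for distributed optimization: Convergence analysis and network scaling,'' \emph{IEEE Trans. Autom. Control}, 2012.
\bibitem{Pil} K. Pillutla, K. Malik, A. Mohamed, M. Rabbat, M. Sanjabi, and L. Xiao, ``Federated learning with partial model personalization,'' in \emph{ICML}, 2022.
\bibitem{Chen} Y. Chen, L. Cao, K. Yuan, and Z. Wen, ``Sharper convergence guarantees for federated learning with partial model personalization,'' arXiv:2309.17409, 2023.
\bibitem{Dandi} Y. Dandi, A. Koloskova, M. Jaggi, and S. U. Stich, ``Data-heterogeneity-aware mixing for decentralized learning,'' arXiv:2204.06477, 2022.
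\bibitem{LeBars} B. Le Bars, A. Bellet, M. Tommasi, E. Lavoie, and A.-M. Kermarrec, ``Refined convergence and topology learning for decentralized SGD with heterogeneous data,'' in \emph{AISTATS}, 2023.
\bibitem{OZ} S. Olesker-Taylor and L. Zanetti, ``Geometric bounds on the fastest mixing Markov chain,'' arXiv:2111.05816, 2021.
\bibitem{Apers} S. Apers, A. Sarlette, and F. Ticozzi, ``Characterizing limits and opportunities in speeding up Markov chain mixing,'' \emph{Stochastic Process. Appl.}, 2021.
\bibitem{Glasgow} M. Glasgow, H. Yuan, and T. Ma, ``Sharp bounds for federated averaging (local SGD) and continuous perspective,'' in \emph{AISTATS}, 2022.
\bibitem{Aldous} D. J. Aldous, ``Some inequalities for reversible Markov chains,'' \emph{J. London Math. Soc.}, 1982.
\bibitem{PS} Y. Peres and P. Sousi, ``Mixing times are hitting times of large sets,'' \emph{J. Theoret. Probab.}, 2015.
\bibitem{LP} D. A. Levin and Y. Peres, \emph{Markov Chains and Mixing Times}, 2nd ed. AMS, 2017.
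\bibitem{Xin} R. Xin, U. A. Khan, and S. Kar, ``An improved convergence analysis for decentralized online stochastic non-convex optimization,'' \emph{IEEE Trans. Signal Process.}, 2021.
\bibitem{Yuan} K. Yuan, Q. Ling, and W. Yin, ``On the convergence of decentralized gradient descent,'' \emph{SIAM J. Optim.}, 2016.
\bibitem{Barrett} D. G. T. Barrett and B. Dherin, ``Implicit gradient regularization,'' in \emph{ICLR}, 2021.
\bibitem{HLW} S. Hoory, N. Linial, and A. Wigderson, ``Expander graphs and their applications,'' \emph{Bull. Amer. Math. Soc.}, 2006.
\end{thebibliography}
\end{document}
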